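\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}_n(\mathcal{G})}
\newcommand{\Rh}{\widehat{R}_{\rm CD}}
\newcommand{\Rt}{\widetilde{R}_{\rm CD}}

\title{A Short Proof of the Estimation Error Bound for\\
Binary Classification with Confidence Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{confidence-difference (ConfDiff) classification}, a learner sees pairs of
unlabeled instances and the difference of their positive-class probabilities.
Wang et al.\ (2023) gave an unbiased risk estimator for this problem and a bound on the
estimation error of its minimizer. We give a shorter and more elementary proof of both
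results. Unbiasedness follows from one conditional expectation. The error bound follows
from a five-line comparison inequality and one application of McDiarmid's inequality,
the only result we quote. The proof needs no density calculation, ghost sample,
case analysis, or union bound. It also lowers the leading constant from $8$ to $6$.
\end{abstract}

\section{Introduction}
Many weakly supervised methods are justified in two steps. The classification risk is
rewritten in terms of the observable data, and the minimizer of the resulting empirical
risk is shown to be nearly optimal. This plan has been carried out for
similarity-confidence data~\citep{cao} and pairwise comparisons~\citep{feng}, among others.

\citet{wang} carried it out for ConfDiff classification. Their main guarantee is an
estimation error bound (their Theorem~3), which rests on a risk identity (their
Theorem~1). Its proof passes through four lemmas, which treat the confidence difference
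as a ratio of densities, four double integrals, the Rademacher complexity of a class of
pair losses, and a two-sided uniform deviation. Later work added consistency
regularization~\citep{dai} and combined confidence difference with similarity
confidence~\citep{tate}. A 2026 survey~\citep{survey} restates the bound unchanged and
refers to~\citep{wang} for the proof. We know of no simpler published proof.

Our proof starts by collecting the terms of the estimator by instance. Each instance
then carries a \emph{soft label}, possibly outside $[0,1]$, whose conditional mean is its
true positive-class probability. Next, we replace the centered loss of each pair directly
by a random sign times the score of one instance. This single step takes the place of
both symmetrization and contraction.

Several ingredients have precedents. Unbiased losses with weights outside $[0,1]$ are used
for noisy labels by~\citet{natarajan}. The closest analogue of our regrouping is the soft
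label corrected loss of~\citet{busa} for label proportions. Replacing one summand at a
time, with a supremum over two functions, is the method by which~\citet{meir} proved the
contraction inequality of~\citet{ledoux}; see also~\citet{maurer}. We apply that method to
the centered losses themselves, so that they never have to be symmetrized. Concentrating
a supremum by bounded differences, and comparing with the fixed risk minimizer, are
standard~\citep{bartlett,ssbd}.

This paper makes the following contributions:
\begin{itemize}
\item We prove the risk identity and the estimation error bound of~\citep{wang} under the
original assumptions, with better constants. The whole argument is in
Appendices~\ref{app:risk} and~\ref{app:main}.
\item We deduce the bounds of~\citep{wang} for noisy supervision and for risk correction
in one paragraph each, again with better constants.
\end{itemize}

\section{Preliminaries}
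This section fixes the notation and recalls the estimator to be analyzed.

\subsection{Binary Classification}
Let $(\x,y)$ be a random element of $\mathcal{X}\times\{+1,-1\}$, with marginal
distribution $p(\x)$ and class priors $\pi_\pm=\mathbb{P}(y=\pm1)$. Given a non-negative
loss $\ell$, the risk of $g:\mathcal{X}\to\mathbb{R}$ is $R(g)=\E\,\ell(g(\x),y)$.

\subsection{Binary Classification with Soft Labels}
Write $r(\x)=\mathbb{P}(y=+1\mid\x)$. For any \emph{real} number $t$, define the loss with
soft label $t$ by
\[
\ell_t(z)=t\,\ell(z,+1)+(1-t)\,\ell(z,-1).
\]
Conditioning on $\x$ gives
\begin{equation}\label{soft}
\E\,r(\x)=\pi_+,\qquad \E\,\ell_{r(\x)}(g(\x))=R(g).
\end{equation}

\subsection{Confidence-Difference (ConfDiff) Classification}
A ConfDiff example consists of two independent draws $\x,\x'$ from $p(\x)$ and the number
$c=r(\x')-r(\x)\in[-1,1]$. \citet{wang} assign to it the loss
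\begin{equation}\label{pair}
\begin{split}
F(g)=\tfrac12\big[&(\pi_+-c)\,\ell(g(\x),+1)+(\pi_--c)\,\ell(g(\x'),-1)\\
&+(\pi_++c)\,\ell(g(\x'),+1)+(\pi_-+c)\,\ell(g(\x),-1)\big],
\end{split}
\end{equation}
which is $\frac12(\mathcal{L}(\x,\x')+\mathcal{L}(\x',\x))$ in their notation. Given $n$
independent examples $(\x_i,\x_i',c_i)$ with losses $F_i(g)$, their estimator is
$\Rh(g)=\frac1n\sum_{i=1}^nF_i(g)$.

\section{The Proposed Analysis}
We first state the risk identity and the main theorem, and then two consequences.

\subsection{Unbiased Risk Estimator}
Set $t=\pi_+-c$ and $t'=\pi_++c$. Since $1-t=\pi_-+c$ and $1-t'=\pi_--c$,
Eq.~\eqref{pair} reads
\begin{equation}\label{regroup}
F(g)=\tfrac12\big[\ell_t(g(\x))+\ell_{t'}(g(\x'))\big].
\end{equation}
Thus $\x$ receives the soft label $t$, and $\x'$ receives $t'$. Both labels are correct
on average, which gives Theorem~1 of~\citep{wang}.

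\begin{theorem}\label{thm:risk}
If $\ell(g(\x),+1)$ and $\ell(g(\x),-1)$ are integrable, then $\E F(g)=R(g)$.
\end{theorem}

The integrability condition is implicit in~\citep{wang}, where these integrals are added
and subtracted. It holds automatically in the rest of the paper.

\subsection{Estimation Error Bound}
We keep the assumptions of~\citep{wang}. Every $g$ in the model class $\G$ satisfies
$\|g\|_\infty\le C_g$. On $[-C_g,C_g]$, both functions $\ell(\cdot,\pm1)$ take values in
$[0,C_\ell]$ and are $L_\ell$-Lipschitz. Let $g^*$ and $\widehat g_{\rm CD}$ minimize $R$
and $\Rh$ over $\G$, respectively. As usual, suprema over $\G$ are taken to be measurable.
The Rademacher complexity is
\[
\Rad=\E\sup_{g\in\G}\frac1n\sum_{i=1}^n\sigma_i\,g(\x_i),
\]
where the $\sigma_i$ are uniform signs, independent of each other and of the data.

\begin{theorem}[Main theorem]\label{thm:main}
For $\delta\in(0,1)$, let
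\[
B_n(\delta)=6L_\ell\Rad+4C_\ell\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
With probability at least $1-\delta$, all $g\in\G$ satisfy
\begin{equation}\label{uniform}
R(g)-R(g^*)\le\Rh(g)-\Rh(g^*)+B_n(\delta).
\end{equation}
On this event, $R(\widehat g_{\rm CD})-R(g^*)\le B_n(\delta)$.
\end{theorem}

Since $\Rad\ge0$, this implies Theorem~3 of~\citep{wang}, whose bound is
$8L_\ell\Rad+4C_\ell\sqrt{\ln(2/\delta)/(2n)}$. In particular, the rate is
$\mathcal{O}_p(1/\sqrt n)$ whenever $\Rad=\mathcal{O}(1/\sqrt n)$.

\subsection{Robustness of Risk Estimator}
Let $\bar R_{\rm CD}$ be the estimator computed from inexact values $\bar c_i$,
$\bar\pi_+$, and $\bar\pi_-=1-\bar\pi_+$, and let $\bar g_{\rm CD}$ minimize it over $\G$.
Put $\varepsilon=|\bar\pi_+-\pi_+|+\frac1n\sum_{i}|\bar c_i-c_i|$.

\begin{theorem}\label{thm:noise}
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\bar g_{\rm CD})-R(g^*)\le B_n(\delta)+2C_\ell\,\varepsilon.
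\]
\end{theorem}

The right-hand side is at most half of that in Theorem~4 of~\citep{wang}.

\subsection{Risk Correction Approach}
Summing each of the four terms inside the brackets of Eq.~\eqref{pair} over the sample
gives $S_1(g),\dots,S_4(g)$, so that $\Rh=\frac1{2n}\sum_jS_j$. Let $f$ be a correction
function in the sense of~\citet{lu}: it is non-negative and $L_f$-Lipschitz, and $f(z)=z$
for $z\ge0$. Let $\widetilde g_{\rm CD}$ minimize $\Rt=\frac1{2n}\sum_jf(S_j)$ over $\G$.
Given constants with $0\le a_j\le\E S_j(g^*)/(2n)$, put
$\Delta=\sum_{j=1}^4\exp(-2a_j^2n/C_\ell^2)$.

\begin{theorem}\label{thm:corr}
For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\widetilde g_{\rm CD})-R(g^*)\le6L_\ell\Rad
+4(L_f+1)C_\ell\sqrt{\frac{\ln(1/\delta)}{2n}}+\frac12(L_f+1)C_\ell\Delta.
\]
\end{theorem}

This implies Theorem~6 of~\citep{wang}.

\section{Comparison with the Original Proof}
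Table~\ref{tab} shows what replaces each part of the original proof of the main theorem.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Lemma numbers in the middle column refer to~\citep{wang}.}
\label{tab}
\begin{tabular}{p{2.5cm}p{6.1cm}p{4.9cm}}
\toprule
Step & Original proof & This proof\\
\midrule
Unbiasedness & Two density formulas and four integral identities (Lemmas 2 and 3)
& $\E[t\mid\x]=r(\x)$\\[2pt]
Size of weights & Gradient estimate over five ranges of $c$ (Lemma 4)
& One identity for $|a|+|b|$\\[2pt]
Mean deviation & Symmetrization and contraction, both used without proof (Lemmas 4 and 5)
& One comparison inequality, proved in full\\[2pt]
Concentration & McDiarmid's inequality twice and a union bound (Lemma 5)
& McDiarmid's inequality once\\
\bottomrule
\end{tabular}
\end{table}

The new proof also avoids a step that needs further justification. The proof of Lemma~4
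in~\citep{wang} passes from a gradient bound of $2L_\ell$ to a Rademacher average of the
scores $g(\x_i)$ alone. The pair loss depends on both $g(\x_i)$ and $g(\x_i')$, so the
scalar contraction inequality does not apply directly. We make no claim that the lemma is
false. Applying contraction to each half of Eq.~\eqref{regroup} is valid, but it gives
$3L_\ell$, and the rest of the original argument then yields the constant $12$ in place of
$8$. We obtain $6$ because our deviation is measured relative to $g^*$, so the complexity
term enters only once.

\section{Conclusion}
The ConfDiff estimator is a soft-label estimator whose labels are conditionally unbiased.
In this form, its estimation error bound follows from one elementary comparison and one
concentration inequality. The comparison uses only a Lipschitz estimate and the common
marginal distribution of the two instances, so it may also shorten the analysis of other
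losses on pairs or tuples.

\begin{thebibliography}{99}\small
\bibitem[Cao et~al.(2021)]{cao}
Y.~Cao, L.~Feng, Y.~Xu, B.~An, G.~Niu, and M.~Sugiyama.
Learning from similarity-confidence data. In \emph{ICML}, 2021.

\bibitem[Feng et~al.(2021)]{feng}
L.~Feng, S.~Shu, N.~Lu, B.~Han, M.~Xu, G.~Niu, B.~An, and M.~Sugiyama.
Pointwise binary classification with pairwise confidence comparisons. In \emph{ICML}, 2021.

\bibitem[Wang et~al.(2023)]{wang}
W.~Wang, L.~Feng, Y.~Jiang, G.~Niu, M.-L.~Zhang, and M.~Sugiyama.
Binary classification with confidence difference. In \emph{NeurIPS}, 2023. arXiv:2310.05632.

\bibitem[Dai et~al.(2025)]{dai}
Y.~Dai, X.~Li, and C.~Li.
Confidence difference reflects various supervised signals in confidence-difference
classification. In \emph{ICML}, PMLR 267:12106--12120, 2025.

\bibitem[Tate et~al.(2025)]{tate}
T.~Tate, K.~Sugiyama, and M.~Uchida.
Learning from similarity-confidence and confidence-difference. arXiv:2508.05108, 2025.

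\bibitem[Wang et~al.(2026)]{survey}
W.~Wang, G.~Niu, and M.~Sugiyama.
Recent advances in weakly supervised learning: New supervision paradigms, assumption
relaxations, and practical solutions. arXiv:2608.06896, 2026.

\bibitem[Natarajan et~al.(2013)]{natarajan}
N.~Natarajan, I.~S.~Dhillon, P.~Ravikumar, and A.~Tewari.
Learning with noisy labels. In \emph{NeurIPS}, 2013.

\bibitem[Busa-Fekete et~al.(2023)]{busa}
R.~I.~Busa-Fekete, H.~Choi, T.~Dick, C.~Gentile, and A.~Mu\~noz Medina.
Easy learning from label proportions. arXiv:2302.03115, 2023.

\bibitem[Meir and Zhang(2003)]{meir}
R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Maurer(2016)]{maurer}
A.~Maurer. A vector-contraction inequality for Rademacher complexities.
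In \emph{ALT}, 2016. arXiv:1605.00251.

\bibitem[Bartlett and Mendelson(2002)]{bartlett}
P.~L.~Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}, Chapter~26.
Cambridge University Press, 2014.

\bibitem[Lu et~al.(2020)]{lu}
N.~Lu, T.~Zhang, G.~Niu, and M.~Sugiyama.
Mitigating overfitting in supervised classification from two unlabeled datasets:
A consistent risk correction approach. In \emph{AISTATS}, 2020.

\bibitem[McDiarmid(1989)]{mcd}
C.~McDiarmid. On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}
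By independence and Eq.~\eqref{soft},
\[
\E[t\mid\x]=\pi_++r(\x)-\E\,r(\x')=r(\x).
\]
Since $\ell_t$ is affine in $t$, it follows that
$\E\,\ell_t(g(\x))=\E\,\ell_{r(\x)}(g(\x))=R(g)$. Exchanging $\x$ and $\x'$ gives the same
mean for the second term of Eq.~\eqref{regroup}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
All suprema below range over $\G$. As $|c|\le1$ and $t,t'\in[-1,2]$, the identity
$|a|+|b|=\max(|a+b|,|a-b|)$ gives
\[
|t|+|1-t|=\max(1,|2t-1|)\le3,\qquad |t|+|t'|=2\max(\pi_+,|c|)\le2,
\]
and likewise $|t'|+|1-t'|\le3$ and $|1-t|+|1-t'|\le2$. The functions $\ell(\cdot,\pm1)$ are
$L_\ell$-Lipschitz with values in $[0,C_\ell]$. Hence Eq.~\eqref{regroup} yields, for all
$g,h\in\G$,
\begin{align}
|F(h)-F(g)|&\le\tfrac32L_\ell\big(|h(\x)-g(\x)|+|h(\x')-g(\x')|\big),\label{lip}\\
|F(h)-F(g)|&\le2C_\ell.\label{bdd}
\end{align}

\begin{lemma}\label{lem}
Let $u:\G\to\mathbb{R}$ be bounded, and let $\sigma$ be a uniform sign independent of
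$(\x,\x')$. Then
\[
\E\sup_g\{2u(g)+R(g)-F(g)\}\le\E\sup_g\{2u(g)+6L_\ell\,\sigma g(\x)\}.
\]
\end{lemma}

\begin{proof}
We have
\begin{align*}
\E\sup_g\{2u(g)+R(g)-F(g)\}
&\le\sup_h\{u(h)+R(h)\}+\E\sup_g\{u(g)-F(g)\}\\
&\le\E\sup_{g,h}\{u(g)+u(h)+F(h)-F(g)\}\\
&\le\E\sup_{g,h}\{u(g)+u(h)+3L_\ell|h(\x)-g(\x)|\}\\
&=\E\Big[\sup_h\{u(h)+3L_\ell h(\x)\}+\sup_g\{u(g)-3L_\ell g(\x)\}\Big]\\
&=\E\sup_g\{2u(g)+6L_\ell\,\sigma g(\x)\}.
\end{align*}
The first line splits the supremum of a sum. The second uses $R(h)=\E F(h)$ and
$\sup\E\le\E\sup$. For the third, Eq.~\eqref{lip} bounds the supremum in the second line
by the average of the supremum in the third line and its copy with $\x'$ in place of $\x$;
these two have the same mean. In the fourth, the absolute value can be dropped because $g$
and $h$ may be exchanged. The fifth averages over $\sigma=\pm1$.
\end{proof}

The one result we quote is McDiarmid's inequality~\citep{mcd}. If $\Phi$ is a function of
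$n$ independent variables, and changing any one of them changes $\Phi$ by at most $b$, then
\begin{equation}\label{mcd}
\mathbb{P}(\Phi\ge\E\Phi+s)\le\exp\big(-2s^2/(nb^2)\big)\qquad\text{for all }s\ge0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In $\E\sup_g\sum_{i=1}^n(R(g)-F_i(g))$, replace the $k$-th summand by
$6L_\ell\,\sigma_kg(\x_k)$, for $k=1,\dots,n$ in turn. No replacement decreases the
expectation: condition on the pairs and signs with index other than $k$, and apply
Lemma~\ref{lem} with $2u$ equal to the sum of the other $n-1$ summands. Dividing by $n$,
we get
\begin{equation}\label{mean}
\E\sup_g\{R(g)-\Rh(g)\}\le6L_\ell\Rad.
\end{equation}
Now let
\[
\Phi=\sup_g\Big\{R(g)-R(g^*)-\frac1n\sum_{i=1}^n\big(F_i(g)-F_i(g^*)\big)\Big\}.
\]
The part $\Rh(g^*)-R(g^*)$ does not depend on $g$ and has mean zero, so
$\E\Phi\le6L_\ell\Rad$ by Eq.~\eqref{mean}. By Eq.~\eqref{bdd}, changing one pair changes
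$\Phi$ by at most $4C_\ell/n$. Eq.~\eqref{mcd} with
$s=4C_\ell\sqrt{\ln(1/\delta)/(2n)}$ therefore gives $\Phi\le B_n(\delta)$ with probability
at least $1-\delta$, which is Eq.~\eqref{uniform}. The last assertion follows from
$\Rh(\widehat g_{\rm CD})\le\Rh(g^*)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}
The inexact values shift each soft label of the $i$-th pair by at most
$|\bar\pi_+-\pi_+|+|\bar c_i-c_i|$. Since $|\ell_s(z)-\ell_t(z)|\le C_\ell|s-t|$ for
$|z|\le C_g$, we have $|\bar R_{\rm CD}-\Rh|\le C_\ell\varepsilon$ on $\G$. The minimality
of $\bar g_{\rm CD}$ then gives $\Rh(\bar g_{\rm CD})-\Rh(g^*)\le2C_\ell\varepsilon$.
Take $g=\bar g_{\rm CD}$ in Eq.~\eqref{uniform}. \qed

\section{Proof of Theorem~\ref{thm:corr}}
Since $f(z)\ge z$, we have
$\Rh(\widetilde g_{\rm CD})\le\Rt(\widetilde g_{\rm CD})\le\Rt(g^*)$. Hence
\[
R(\widetilde g_{\rm CD})-R(g^*)\le\widetilde\Phi
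:=\sup_g\{R(g)-\Rh(g)\}+\Rt(g^*)-R(g^*).
\]
Every summand of $S_j(g)$ lies in $[(\pi-1)C_\ell,(\pi+1)C_\ell]$, where
$\pi\in\{\pi_+,\pi_-\}$ is the prior occurring in $S_j$. Thus $S_j(g)\ge-nC_\ell$, and
changing one pair changes $S_j(g)$ by at most $2C_\ell$. Eq.~\eqref{mcd}, applied to
$-S_j(g^*)$ with $s=2na_j$, gives
$\mathbb{P}(S_j(g^*)<0)\le\exp(-2a_j^2n/C_\ell^2)$. The difference $f(S_j)-S_j$ vanishes
when $S_j\ge0$, and is at most $(L_f+1)nC_\ell$ otherwise. Together with
Theorem~\ref{thm:risk} and Eq.~\eqref{mean}, this shows that
\[
\E\widetilde\Phi\le6L_\ell\Rad+\tfrac12(L_f+1)C_\ell\Delta.
\]
Finally, changing one pair changes every $\Rh(g)$ by at most $4C_\ell/n$, and $\Rt(g^*)$
by at most $4L_fC_\ell/n$. Apply Eq.~\eqref{mcd} to $\widetilde\Phi$ with
$b=4(L_f+1)C_\ell/n$. \qed

\section{Limitations}
The estimators and the convergence rate are those of~\citep{wang}; our contribution is the
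proof and the smaller constants. We do not claim that these constants are optimal. The
variance comparison and the bounds for a fixed classifier in~\citep{wang} (their
Theorems~2 and~5) play no role in the main theorem and are not reproved here.

\end{document}
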